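# A Square-Root Law for Learning Causal Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many experiments are needed to find the direct causes and the hidden confounders among $n$ discrete variables, each with at most $d$ observed parents. Up to logarithmic factors, known non-parametric designs use $d$ experiments for the first task and $d^2$ for the second. We show that both exponents can be halved for edges of non-negligible strength. For any fixed alphabet and strength threshold, a randomized non-adaptive design finds every directed edge above the threshold with $\mathcal O(\sqrt d\log^{3/2}n)$ experiments, and every confounded pair above it with $\mathcal O(d\log^2 n)$. With high probability it reports no false edge. It needs neither faithfulness nor any restriction on the latents. The new exponents are optimal: adaptive algorithms that see exact distributions need $\Omega(\sqrt d/\log d)$ and $\Omega(d/\log^3 d)$ experiments. Randomization is essential, since deterministic algorithms need $\Omega(d/\log d)$ and $\Omega(d^2/\log^2 d)$.

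## 1 Introduction

To predict what an action will do, one has to know why the variables of a system move together. One may act on another directly, the effect may pass through other measured variables, or both may respond to something that nobody measured. Observational data separate these explanations only up to an equivalence class [13, 15]. Experiments reveal more, but they are costly, so one wants to perform few of them.

Without latent variables, the required number is well understood. About $\log n$ experiments are necessary and sufficient for deterministic designs [7], and randomized adaptive designs need only $\mathcal O(\log\log n)$ in expectation [10].

With latent variables, the work closest to ours is that of Kocaoglu, Shanmugam and Bareinboim [11]. They learn an observable graph of degree $d$ with $\mathcal O(d\log^2n)$ experiments and locate the latents with $\mathcal O(d^2\log n)$ more. Addanki et al. [2] give bounds in terms of colliders and show that non-adaptive algorithms can need $\Omega(n)$ experiments; see also [6]. Xu and Zhang [18] allow cycles and prove worst-case lower bounds that nearly match their designs. Elahi et al. [8] assume that effects are bounded away from zero and obtain a finite-sample version of [11], with no reduction in experiments. Other work considers approximate orientation of a given graph [3], learning mechanisms on a known graph [1], and weaker forms of faithfulness [12].

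The degree bounds above come from *isolation*: a variable is tested in an experiment that intervenes on its other parents. The lower bounds suggest that this is unavoidable, but they require the detection of arbitrarily weak edges. We show that, for edges of non-negligible strength, about $\sqrt d$ randomly chosen parents can be left alone. For a fixed alphabet and strength threshold, our contributions are the following.

- We learn the observable graph with $\mathcal O(\sqrt d\log^{3/2}n)$ experiments and the latents with $\mathcal O(d\log^2n)$, where $d$ bounds only the in-degree. Without any sparsity, this gives about $\sqrt n$ and $n$ experiments in place of $n$ and $n^2$.
- We prove that both bounds are optimal up to logarithmic factors, already for binary variables and latents with two children.
- We prove that deterministic algorithms cannot improve the exponents in $d$ and $d^2$.

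The threshold need not be constant. About $\sqrt d$ experiments still find directed edges of strength $d^{-1/4}$, which is the strength of each input to a majority vote of $d$ parents. As in [11], we count experiments and assume oracle access to their distributions. Sample sizes are discussed in Sections 3 and 4.

### Background

We work with a structural causal model (SCM) [13] on a set $\mathcal V$ of $n$ observables with values in $\mathbb Z_q$, $q\ge2$. Variable $i$ is a function $f_i$ of its observed parents $PA_i$ and of some of the independent exogenous variables, which we collect in $\omega$. The *observable graph*, given by the sets $PA_i$, is acyclic and has in-degree at most $d$. We write $X\leftrightarrow Y$ if $X$ and $Y$ share an exogenous parent, called a *latent*. The latents may have arbitrary domains and any number of children.

An *experiment* sets the variables outside a *free set* $U$ to independent uniform values. An oracle returns the resulting distribution $P^U$ of $\mathcal V$, and $\mathbb E^U$ denotes expectation in this experiment. The model is fixed before the algorithm draws its random bits. Logarithms are base 2, and $\tilde{\mathcal O}$ hides powers of $\log(nq/\varepsilon)$.

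**Definition 1 (Strength).** For distinct $X,Y$ and an assignment $v$ to the other observables, let
$$\delta^{\to}_v(x,y)=P(y\mid do(x,v))-\frac1q\sum_{x'}P(y\mid do(x',v)),$$
$$\delta^{\leftrightarrow}_v(x,y)=P(x,y\mid do(v))-P(x\mid do(y,v))\,P(y\mid do(x,v)).$$
With $v$ uniform, the *strengths* $\sigma\ge0$ are defined by
$$\sigma(X\to Y)^2=\mathbb E_v\,\frac1q\sum_{x,y}\delta_v^\to(x,y)^2,\qquad \sigma(X\leftrightarrow Y)^2=\mathbb E_v\sum_{x,y}\delta_v^{\leftrightarrow}(x,y)^2 .$$

An absent edge has strength zero. The first strength is positive exactly when $X$ has a direct effect on $Y$ in some context. The second measures the failure of the tests that [11] uses for latents: independence for non-adjacent pairs, and the do-see equality for adjacent pairs.

For $0<\varepsilon\le1$, an algorithm *$\varepsilon$-learns* the observable graph if it outputs every directed edge of strength at least $\varepsilon$ and no absent edge. We define $\varepsilon$-learning the latents in the same way, using the edges $X\leftrightarrow Y$. If all edges have strength at least $\varepsilon$, this is exact recovery.

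### Results and outline of the paper

We build the algorithms in three steps:
$$\emptyset\xrightarrow{(a)}\text{Average direct effects}\xrightarrow{(b)}\text{Observable graph}\xrightarrow{(c)}\text{Latent variables}$$

(a) A random free set of density $1/\sqrt{qd}$ disturbs a local statistic only mildly. Extrapolating over several densities removes the bias (Section 3).

(b) Units from two experiments can be matched without creating selection bias. This lets us detect every form of direct dependence (Section 4).

(c) Matching two do-see contrasts detects latents, whether or not their children are adjacent (Section 5).

Section 6 gives the lower bounds. All proofs are in the Appendix.

Several ideas have precedents elsewhere. The passage from $pd<1$ to $p^2d<1$ parallels the improvement by Evans and Schulman [9] of Pippenger's bound for noisy computation [14], and the square-root law of covert communication [5]. We use Richardson extrapolation much as in quantum error mitigation [16]. Our paired systems resemble twin networks [4], but their exogenous variables are independent. The randomized lower bound uses a form of the population recovery bound of Wigderson and Yehudayoff [17]. We prove all the versions that we need.

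## 2 Isolating a Variable: A simple baseline

Leave each variable free with probability $p$. Then $Y$ is free, with its $d$ parents all intervened on, with probability $p(1-p)^d$. The best choice is $p\approx1/d$. Isolating every variable then takes about $d\log n$ experiments, and isolating every pair takes about $d^2\log n$.

The following example shows why isolation seems necessary, and also why it is wasteful. Take values in $\pm1$, let $L_1,\dots,L_d$ be uniform latents with $d$ odd, and set
$$Z_i=XL_i,\qquad Y=\mathrm{Majority}(Z_1L_1,\dots,Z_dL_d).$$
There is no edge $X\to Y$. Yet a single free $Z_i$ makes $Y$ depend on $X$, and no conditioning on the $Z_i$ removes the dependence. An exact independence test is therefore misled. However, with $a$ of the $Z_i$ free, the spurious effect has order only $\min(1,a/\sqrt d)$. The next section shows that this scale is universal.

## 3 Learning Average Direct Effects

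We first describe how an expectation depends on the free set. A set $S$ is *rooted in* $J$ if each of its members belongs to $J$ or has a child in $S$. Every set function has a unique expansion $F(W)=\sum_{S\subseteq W}c_S$, and we put
$$\|F\|_*^2=\sum_S c_S^2\,q^{-|S|}.$$

**Lemma 1.** *Let $\varphi$ be a bounded function of $\omega$ and the observables in $J$, and let $F(W)=\mathbb E^W\varphi$. Then $c_S=0$ unless $S$ is rooted in $J$, and $\|F\|_*^2\le\mathbb E^\emptyset\varphi^2$.*

Now let $W$ contain each variable $i$ independently with probability $p_i\le p$. Then $F(W)$ is the sum of the orthogonal random variables
$$F_H=\Big(\sum_{S\supseteq H}c_S\prod_{i\in S\setminus H}p_i\Big)\prod_{i\in H}\big(\mathbf 1[i\in W]-p_i\big).$$

**Lemma 2.** *Consider a DAG of in-degree at most $\Delta$, and let $|J|\le\Delta$. Suppose that $c_S=0$ unless $S$ is rooted in $J$ and $|S|\ge t$. If $4eq\Delta p^2\le1$ and $\theta:=4eqp\le1$, then for every integer $r\ge0$,*
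$$\sum_{|H|\ge r}\mathbb E F_H^2\le e\,\theta^r\,2^{-t}\,\|F\|_*^2 .$$

Thus fluctuations are small, and so are terms of high degree. We cancel the bias from terms of low degree with the following weights.

**Lemma 3.** *For $1\le a\le R$, let $\lambda_a=2(-1)^{a+1}\binom{2R}{R+a}/\binom{2R}{R}$. Then $\sum_a|\lambda_a|\le2\sqrt R$, and $\sum_a\lambda_aa^{2j}=\mathbf 1[j=0]$ for $0\le j<R$.*

Fix a large absolute constant $c_0$, and set
$$\Delta=d\big(\lceil\log(300n)\rceil+2\big),\qquad R=\lceil c_0\log(q/\varepsilon)\rceil .$$
Let $k=1000R^2s$ be the least multiple of $1000R^2$ that is at least $c_0(\sqrt{q\Delta}+q^2R/\varepsilon^2)$. Then Lemma 2 applies with $p=1/k$, and
$$k^2\ge400d,\qquad 14qR\,(\theta+2^{-R/2})\le\frac{\varepsilon^2}{100},\qquad14\sqrt{R\theta}\le\frac\varepsilon{100}.\tag{1}$$

**Algorithm 1** GridDesign (one round)

1. Place each variable independently in a uniform cell of the grid $\mathbb Z_k\times\mathbb Z_k$.
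2. For each level $a\in[R]$, cover every row and every column by $\lceil k/(1+a^2s)\rceil$ fixed cyclic intervals of $1+a^2s$ cells. A *block* is the set of variables placed in one interval.
3. Let $\mathrm{Row}_a(Y)$ and $\mathrm{Col}_a(Y)$ be the blocks of the first row interval and the first column interval of level $a$ that contain the cell of $Y$.

Since $\sum_a a^{-2}$ converges, a round has $\mathcal O(k^2/s)=\mathcal O(kR^2)$ blocks. All our algorithms use $\lceil c_0\log(nq)\rceil$ independent rounds.

For a pair $X,Y$, let $C$ be the set of variables in their two cells, and let $J=(PA_X\cup PA_Y)\setminus\{X,Y\}$.

**Lemma 4.** *With probability at least $0.97$, a round is* good *for $X,Y$, meaning that:*

1. *their rows are at cyclic distance more than $k/1000$, and so are their columns;*
2. *$J\cap C=\emptyset$;*
3. *for every $i\notin C$, at most $\Delta$ variables outside $C$ have a directed path to $i$ with all interior vertices in $C$.*

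The distribution $P^{\{Y\}}(x,y)$ records the average direct effect of $X$ on $Y$. The baseline of [11] obtains these distributions from $n$ experiments. The blocks approximate all of them at once.

**Theorem 1.** *Use every block as a free set, for a total of $\tilde{\mathcal O}(\sqrt{qd}+q^2/\varepsilon^2)$ experiments. With probability at least $1-1/n$, for all $X,Y,x,y$, the median over rounds of $\sum_a\lambda_aP^{\mathrm{Row}_a(Y)}(x,y)$ is within $\varepsilon$ of $P^{\{Y\}}(x,y)$.*

**Remark.** Only two-variable marginals appear here. By Hoeffding's inequality and Lemma 3, $\tilde{\mathcal O}(\varepsilon^{-2})$ samples per experiment can replace the oracle, at the price of a further error $\varepsilon$.

## 4 Learning the Observable Graph

Average effects can miss strong edges, such as the inputs of a parity. To measure $\sigma(X\to Y)$, we need two outcomes of $Y$ in the same context. The difficulty is that we know neither the parents of $Y$ nor the causal order, and some of the parents are free.

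### 4.1 The Matching Test

For $C\subseteq\mathcal V$ and signed measures $P,P'$ on $\mathbb Z_q^{\mathcal V}$, define
$$(P\bowtie_CP')(v,v')=q^{\,n-|C|}\,P(v)\,P'(v')\,\mathbf 1[v_i=v'_i\text{ for all }i\notin C].$$
This describes one unit from each of two experiments, matched on all variables outside $C$. Matching on outcomes would normally bias the latents. It does not do so if every matched variable is randomized in at least one of the experiments.

**Lemma 5 (Matching).** *Let $P^U$ and $P'^{\,U'}$ come from two SCMs with the same observable graph, and let $U\cap U'\subseteq C$. Then $P^U\bowtie_CP'^{\,U'}$ is the law of the following system.*

- *The two models have independent exogenous variables.*
- *A variable in $C$ is generated separately in each model, as in that model's experiment.*
- *A variable outside $C$ has one common value. It follows the first model's equation if it is in $U$, follows the second model's equation if it is in $U'$, and is uniform otherwise.*

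For a pair $X,Y$, take $C$ as in Lemma 4. Given a function $K(x,y,x',y')$ of the values of $X,Y$ in the two units, let $\langle P,P'\rangle_K$ be its integral against $P\bowtie_CP'$.

### 4.2 A Randomized Algorithm

**Algorithm 2** LearnDirectedEdges

1. In each round, run Algorithm 1 and use every block as a free set.
2. With $K=(q\mathbf 1[x=x']-1)\,\mathbf 1[y=y']$, compute for every ordered pair
$$T(X\to Y)=\sum_{a,b}\lambda_a\lambda_b\,\big\langle P^{\mathrm{Row}_a(Y)},P^{\mathrm{Col}_b(Y)}\big\rangle_K .$$
3. Output $X\to Y$ if the median of $T(X\to Y)$ over rounds exceeds $\varepsilon^2/2$.

**Theorem 2.** *Algorithm 2 $\varepsilon$-learns the observable graph with probability at least $1-1/n$. It uses $\tilde{\mathcal O}(\sqrt{qd}+q^2/\varepsilon^2)$ non-adaptive experiments. For fixed $q$ and $\varepsilon$, the number is $\mathcal O(\sqrt d\log^{3/2}n)$.*

**Remark.** Unlike Theorem 1, the matching test uses full joint distributions, and finding matches among independent samples takes exponentially many samples. This cost disappears if units can be run side by side, with free values copied between them as they arise. Lemma 5 then gives one matched draw from two units, or from four in the next section.

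## 5 Learning the Latents

For disjoint sets $U,U'$, define
$$\Gamma(U,U')=P^{U\cup U'}-q^nP^UP^{U'},$$
where the product is pointwise. By Lemma 5 with $C=\emptyset$, the second term is the law of an experiment with free set $U\cup U'$, in which $U$ and $U'$ read independent copies of $\omega$. So $\Gamma$ compares the system with a version in which all confounding between $U$ and $U'$ has been cut. It extends the do-see test of [11] from single variables to sets.

**Algorithm 3** LearnConfoundedPairs

1. In each round, run Algorithm 1. Use every block, and every union of two blocks, as a free set.
2. With $K=\mathbf 1[x=x',\,y=y']$, compute for every pair
$$T(X\leftrightarrow Y)=\sum_{a,b}\lambda_a\lambda_b\Big\langle\Gamma\big(\mathrm{Row}_a(X),\mathrm{Row}_a(Y)\big),\,\Gamma\big(\mathrm{Col}_b(X),\mathrm{Col}_b(Y)\big)\Big\rangle_K .$$
 If $X$ and $Y$ share a row or a column, set $T=0$ instead.
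3. Output $X\leftrightarrow Y$ if the median of $T(X\leftrightarrow Y)$ over rounds exceeds $\varepsilon^2/2$.

**Theorem 3.** *Algorithm 3 $\varepsilon$-learns the latents with probability at least $1-1/n$. It uses $\tilde{\mathcal O}(qd+q^4/\varepsilon^4)$ non-adaptive experiments. For fixed $q$ and $\varepsilon$, the number is $\mathcal O(d\log^2n)$.*

Algorithm 3 does not need the observable graph, and its experiments include those of Algorithm 2. One batch therefore serves both tasks.

## 6 Lower Bounds

In this section $q=2$, $\varepsilon\le1/128$, $n\ge2d$, and $d$ is large. Algorithms may be adaptive and see exact distributions. In all our constructions, the observable graph has total degree at most $d$, and every latent is discrete and has two children.

### 6.1 Deterministic Algorithms

Through shared latents, a variable can check whether a given set of its parents took their natural values. If the design is known, it can hide an edge in exactly the experiments that will be performed.

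**Theorem 4.** *A deterministic algorithm needs $\Omega(d/\log d)$ experiments to $\varepsilon$-learn the observable graph, and $\Omega(d^2/\log^2d)$ to $\varepsilon$-learn the latents.*

### 6.2 Randomized Algorithms

Against a random design, a variable can still count how many parents look natural. It notices when many more than $\sqrt d$ are free. The count errs with a tiny probability, which an exact oracle could detect. We conceal this error under random perturbations of all the mechanisms.

**Theorem 5.** *An algorithm that succeeds with probability at least $2/3$ needs:*

1. *$\Omega(\sqrt d/\log d)$ experiments to $\varepsilon$-learn the observable graph, even if a causal order is known and every directed edge has strength at least $1/12$;*
2. *$\Omega(d/\log^3d)$ experiments to $\varepsilon$-learn the latents, even if the observable graph is known.*

## 7 Conclusions

For binary variables and a small fixed strength threshold, the observable graph costs $\sqrt d$ experiments and the latents cost $d$, up to factors polylogarithmic in $n$. Randomizing the intervention targets is necessary for this quadratic saving. We have not determined the optimal dependence on $q$ and $\varepsilon$. Our lower-bound models are also not required to be faithful, so it remains open whether faithfulness combined with a strength threshold permits a further saving.

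## Appendix

### Proof of Lemma 1

Under $\mathbb E^\emptyset$, the vector $v$ of observables is uniform and independent of $\omega$. For fixed $\omega$, acyclicity makes $v\mapsto(v_i-f_i(v,\omega))_i$ a bijection of $\mathbb Z_q^n$. Hence the variables
$$\xi_i=q\,\mathbf 1[v_i=f_i(v,\omega)]-1$$
are independent, with mean $0$ and variance $q-1$.

Given $\omega$, the experiment with free set $W$ is uniform on the $q^{n-|W|}$ solutions of the equations in $W$. Its density is therefore $\prod_{i\in W}(1+\xi_i)$, so $c_S=\mathbb E^\emptyset[\varphi\prod_{i\in S}\xi_i]$. The products $\prod_{i\in S}\xi_i$ are orthogonal and have squared norm at most $q^{|S|}$. Bessel's inequality gives the bound on $\|F\|_*$.

If $i\in S\setminus J$ has no child in $S$, then $\xi_i$ is the only factor that depends on $v_i$. Averaging over $v_i$ gives $c_S=0$. ∎

### Proof of Lemma 2

We first show that, for $0\le\beta\le1/(e\Delta)$ and any vertex set $I$,
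$$\Phi(I):=\sum_{S\text{ rooted in }I}\beta^{|S|}\le(1+1/\Delta)^{|I|}.\tag{2}$$
We have $\Phi(\emptyset)=1$. Otherwise, induct on the position of the last vertex $z$ of $I$ in a topological order. If $z\notin S$, then $S$ is rooted in $I\setminus z$. If $z\in S$, then $S\setminus z$ is rooted in $(I\setminus z)\cup PA_z$. Thus $\Phi(I)\le(1+1/\Delta)^{|I|-1}(1+e\beta)$, which proves (2).

If $S\supseteq H$ is rooted in $J$, then $S\setminus H$ is rooted in $J\cup\bigcup_{i\in H}PA_i$. This set has size at most $\Delta(1+|H|)$. By Cauchy–Schwarz and (2) with $\beta=4qp^2$,
$$\Big(\sum_{S\supseteq H}|c_S|\,p^{|S\setminus H|}\Big)^2\le q^{|H|}e^{1+|H|}\sum_{S\supseteq H}c_S^2\,q^{-|S|}\,4^{-|S\setminus H|}.$$
Multiplying by $p^{|H|}$ gives
$$\mathbb EF_H^2\le e\,\theta^{|H|}\sum_{S\supseteq H}c_S^2(4q)^{-|S|}.$$
Now sum over $|H|\ge r$. Each $S$ has $2^{|S|}$ subsets, $\theta^{|H|}\le\theta^r$, and $2^{-|S|}\le2^{-t}$ whenever $c_S\ne0$. ∎

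### Proof of Lemma 3

The $2R$-th finite difference annihilates polynomials of degree less than $2R$. So $\sum_{a=-R}^R(-1)^a\binom{2R}{R+a}a^{2j}=0$ for $j<R$. Pairing $a$ with $-a$ gives the identity. Also, $\sum_a|\lambda_a|\le4^R/\binom{2R}R\le2\sqrt R$. ∎

### Proof of Lemma 4

Condition 1 fails with probability at most $2(2k/1000+1)/k\le0.006$. Every variable other than $X,Y$ falls in $C$ independently, given their cells, with probability at most $2/k^2$. So condition 2 fails with probability at most $4d/k^2\le0.01$.

Let $S_i$ consist of the members of $C$ that have a directed path to $i$ with interior in $C$. Under condition 2, the set $S_i\setminus\{X,Y\}$ is rooted in $PA_i$. Put $t=\lceil\log(300n)\rceil$. By (2), with $d$ in place of $\Delta$, the probability that $C\setminus\{X,Y\}$ contains a set of size at least $t$ rooted in $PA_i$ is at most
$$2^{-t}\sum_{S\text{ rooted in }PA_i}(4/k^2)^{|S|}\le e2^{-t}<\frac{0.01}n .$$
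If this happens for no $i$, then $|S_i|\le t+1$ for all $i\notin C$. Each variable counted in condition 3 is a parent of a member of $S_i\cup\{i\}$, so there are at most $d(t+2)=\Delta$ of them. ∎

### Proof of Theorem 1

Condition on the cells of $X,Y$ and their contents, and suppose that the round is good. In every experiment $\mathrm{Row}_a(Y)$, the cell of $Y$ is free and the cell of $X$ is intervened on. Treat the uniform draws in $C$ as exogenous, and eliminate $C$ by substitution. This gives an SCM on $\mathcal V\setminus C$ of in-degree at most $\Delta$.

The indicator of $(X,Y)=(x,y)$ depends only on $J$ and on exogenous variables. By Lemma 1, its expectation $F$ satisfies $\|F\|_*\le1$. Also, $F(\emptyset)=P^{\{Y\}}(x,y)$. The set $W_a=\mathrm{Row}_a(Y)\setminus C$ contains each remaining variable independently with probability $a^2s/(k^2-2)\le1/k$.

Write $F=F^{\rm lo}+F^{\rm hi}$, where $F^{\rm lo}$ has the terms with $|S|<R$. By Lemma 3, $\sum_a\lambda_aF^{\rm lo}(W_a)$ has mean $F(\emptyset)$. Apply Lemma 2 to $F^{\rm lo}$ with $(r,t)=(1,0)$, and to $F^{\rm hi}$ with $(r,t)=(0,R)$. The triangle inequality and (1) give
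$$\Big\|\sum_a\lambda_aF(W_a)-F(\emptyset)\Big\|_2\le2\sqrt{eR}\,\big(\sqrt\theta+2^{-R/2}\big)\le\varepsilon/100 .$$
So a round is accurate to within $\varepsilon$ with probability at least $0.9$. Hoeffding's inequality for the medians and a union bound finish the proof. ∎

### Proof of Lemma 5

Fix the exogenous variables of both models. The described system is acyclic. It is uniform on the pairs $(v,v')$ that agree outside $C$ and satisfy the equations of $U$ and $U'$, respectively. Its number of uniform draws is
$$|C\setminus U|+|C\setminus U'|+|\mathcal V\setminus(C\cup U\cup U')|=n+|C|-|U|-|U'|.$$
Each such pair therefore has probability $q^{n-|C|}\,q^{-(n-|U|)}\,q^{-(n-|U'|)}$. Averaging over the independent exogenous variables gives the claim. ∎

### Proof of Theorems 2 and 3

Fix $X,Y$ and either statistic $T$. Let $\sigma$ and $\delta_v$ be the corresponding quantities from Definition 1. We show that each round satisfies
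$$|T-\sigma^2|\le(\varepsilon^2+\sigma\varepsilon)/10\quad\text{with probability at least }0.9.\tag{3}$$
The medians then satisfy this inequality for all pairs with probability at least $1-1/n$. They are at most $\varepsilon^2/10$ when $\sigma=0$, and at least $0.8\varepsilon^2$ when $\sigma\ge\varepsilon$. The two algorithms use $\mathcal O(kR^2)$ and $\mathcal O(k^2R^4)$ experiments per round, so both theorems follow.

**Step 1: Independent free sets.** Condition on the cells of $X,Y$ and their contents, and suppose that the round is good. Consider the four families of intervals that define $\mathrm{Row}_\cdot(X)$, $\mathrm{Row}_\cdot(Y)$, $\mathrm{Col}_\cdot(X)$ and $\mathrm{Col}_\cdot(Y)$. By condition 1, different families are disjoint outside the two cells.

Partition the other $k^2-2$ cells into four *zones* of at least $k^2/8$ cells each, one containing each family. Condition also on the zone of every variable. The positions within zones remain independent and uniform.

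Let $W_a$ be the variables outside $C$ in the level-$a$ row blocks used by $T$. Define $W'_b$ likewise for columns. A variable $i$ in a row zone lies in $W_a$ with probability $\bar p_i\,a^2/R^2$, where $\bar p_i=R^2s/|\text{zone}|\le1/k$. The same holds for column zones. For the directed statistic, take $\bar p_i=0$ in the two zones of $X$.

**Step 2: One set function.** For $W\subseteq\mathcal V\setminus C$, replace each block in the bracket $\langle\cdot,\cdot\rangle_K$ by the variables in its target's cell together with the members of $W$ in its zone. For the directed statistic, assign the members of both row zones to the row block, and likewise for columns. Call the resulting value $F(W)$. Then
$$T=\sum_{a,b}\lambda_a\lambda_b\,F(W_a\cup W'_b).$$

For the directed statistic, Lemma 5 shows that $F(W)$ is the expectation of $K$ in a matched system with a row side and a column side. For the other statistic, it is a signed sum of four such expectations. To see this, first apply Lemma 5 with $C=\emptyset$ to each product term of $\Gamma$, and then match the two sides.

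In each system, treat the uniform draws in $C$ as exogenous, and eliminate both sides' copies of $C$ by substitution. The zone of a remaining variable determines which side, and which copy of $\omega$, its equation reads. We obtain an SCM on $\mathcal V\setminus C$ that does not depend on $W$, in which $W$ is the free set.

All these SCMs respect one DAG of in-degree at most $\Delta$, by condition 3. The function $K$ depends only on $J$ and exogenous variables, by condition 2. By Lemma 1, the coefficients of $F$ are supported on sets rooted in $J$, and
$$\|F\|_*\le\max(q,4)\le2q .$$

**Step 3: One side at a time.** Suppose that $W$ lies in the row zones. Then the common values $v$, and all values on the row side, are independent of the exogenous variables of the column side. Averaging over the column side, with its signs, replaces $K$ by $\delta_v(x,y)$. Here $(x,y)$ are the values on the row side, and $\delta_v$ depends only on $v_J$.

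Taking $W=\emptyset$ gives $F(\emptyset)=\sigma^2$. In the directed case this uses $\sum_x\delta^\to_v(x,y)=0$.

Moreover, the restriction of $F$ to the row zones is a signed sum of at most two expectations of $\delta_v(x,y)$. In each, $\mathbb E^\emptyset\delta_v(x,y)^2\le\sigma^2$. By Lemma 1, this restriction has $\|\cdot\|_*$-norm at most $2\sigma$. The same holds for the column zones.

**Step 4: Extrapolation.** Split $F=F^{\rm lo}+F^{\rm hi}$ at degree $R$ as before, and split $T$ accordingly. Lemmas 2 and 3 give
$$\|T^{\rm hi}\|_2\le8\sqrt e\,qR\,2^{-R/2}.$$

Let $\mathsf E$ and $\mathsf E'$ average over the positions in the row zones and the column zones, respectively. For a set $S$ in the column zones with $|S|<R$, Lemma 3 gives
$$\mathsf E'\sum_b\lambda_b\mathbf 1[S\subseteq W'_b]=\mathbf 1[S=\emptyset].$$
Hence $\mathsf E'T^{\rm lo}=\sum_a\lambda_aF^{\rm lo}(W_a)$, and $\mathsf{EE}'T^{\rm lo}=\sigma^2$. By Step 3 and Lemma 2 with $r=1$,
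$$\|\mathsf E'T^{\rm lo}-\sigma^2\|_2\le4\sqrt e\,\sigma\sqrt{R\theta}.$$
The same bound holds for $\mathsf ET^{\rm lo}-\sigma^2$.

The remaining part of $T^{\rm lo}-\sigma^2$ is $(1-\mathsf E)(1-\mathsf E')T^{\rm lo}$. For each $a,b$, this operator keeps only the components $F^{\rm lo}_H$ for which $H$ meets both a row zone and a column zone. These have $|H|\ge2$, so Lemma 2 bounds the norm of this part by $8\sqrt e\,qR\theta$. Altogether,
$$\|T-\sigma^2\|_2\le14qR(\theta+2^{-R/2})+14\sigma\sqrt{R\theta}\le(\varepsilon^2+\sigma\varepsilon)/100 .$$
Markov's inequality for the squared error, together with Lemma 4, gives (3). ∎

### Proof of Theorem 4

Run the algorithm on independent uniform bits with no edges. It must output no edge. Suppose that it performs $m$ experiments, where we may assume $1\le m\le d^2$. Put $w=\lceil\log(2m)\rceil$, and order $d$ of the variables as $Z_1,\dots,Z_d$.

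We can equip any $Z_j$ with a *gate*. For $i<j$, set $Z_i=L_i$, where $L_i$ is a uniform latent shared with $Z_j$, and make $Z_i$ a parent of $Z_j$. Consider the performed experiments in which $Z_j$ has at least $w$ free predecessors. The gate is closed if, for at least one of them, all those predecessors satisfy $Z_i=L_i$. It is therefore always closed in those experiments. When all predecessors are intervened on, it is open with probability at least $1-m2^{-w}\ge1/2$.

In each experiment, at most $w$ of the $Z_j$ are free with fewer than $w$ free predecessors. If $mw<d$, some $Z_j$ is never among them. Let it copy a further variable $X$ when its gate is open, and toss a fresh coin otherwise. All $m$ distributions are unchanged, but $\sigma(X\to Z_j)^2\ge1/8$. The algorithm errs, so $m\ge d/w$.

For latents, take a second list $Z'_1,\dots,Z'_d$. If $mw^2<d^2$, there is a pair $Z_i,Z'_j$ such that, whenever both are free, one has at least $w$ free predecessors in its list. Give both of them gates and a common uniform latent. Each outputs this latent if its gate is open, and a fresh coin otherwise. Again the $m$ distributions are unchanged, while $\sigma(Z_i\leftrightarrow Z'_j)\ge1/8$. So $m\ge d^2/w^2$. ∎

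### Two lemmas for Theorem 5

From now on, variables take values $\pm1$. A *clique* is a complete DAG on $Z_1,\dots,Z_N$, in this order. Each $Z_i$ may also read outside inputs $o_i$ that the clique does not affect. A *message* $u$ has a sender $i$, a receiver $j>i$, and a bias $b_u(o_i)$.

**Lemma 6.** *Fix finitely many messages, such that the absolute biases of each sender sum to at most $1/5$. Let $\mu_j(z_{<j},o_j,t)\in[-\frac12,\frac12]$, where $t$ lists a sign $t_u$ for each message received by $j$. There is an SCM, whose additional latents have two children each, such that for every $U$,*
$$P^U(z\mid o)=2^{-N}\prod_{j\in U}\big(1+z_j\,\mathbb E_t\,\mu_j(z_{<j},o_j,t)\big).$$
*Here the $t_u$ are independent, with mean $b_u$ if the sender is free and mean $0$ otherwise.*

*Proof.* For each message $u$ from $i$ to $j$, put two independent uniform signs $t_u(+1),t_u(-1)$ in a latent shared by $Z_i$ and $Z_j$. The receiver reads $t_u=t_u(z_i)$. Define
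$$a_i(z)=\frac{1+z\mu_i}2,\qquad h_i(z)=\prod_{u\text{ sent by }i}\big(1+b_ut_u(z)\big).$$
Let $Z_i$ take the value $z$ with probability
$$a_i(z)h_i(z)-a_i(-z)\big(h_i(-z)-1\big).$$
These two numbers sum to one. They are nonnegative because $a_i\in[\frac14,\frac34]$ and $|h_i-1|\le\frac14$.

Fix an outcome $z_1,\dots,z_N$. The signs $t_u(-z_i)$ occur only in $h_i(-z_i)$, which has mean one. Averaging over them leaves $\prod_{i\in U}a_i(z_i)h_i(z_i)$. The product of the $h_i(z_i)$ is the density of the stated law of $t$. Each $t_u$ occurs in just one $a_j$, so the expectation factorizes. Each intervened variable contributes a factor $1/2$. ∎

**Small terms.** Put
$$\ell=\lceil\log N\rceil+4,\qquad M=(2N+1)^\ell,\qquad\alpha=\frac1{80M^2(20N)^\ell}=e^{-\mathcal O(\log^2N)}.$$
We can add up to $M$ terms of the form $\eta\,\zeta\,\mathbf 1[S\subseteq U]$ to the means $\mathbb E_t\mu_j$ of free variables. Here $|\eta|\le\alpha$, $|S|\le\ell$, $j$ is the last member of $S$, and $\zeta=\pm1$ is an outside input of some member of $S$.

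To do so, let each variable send each later variable a message of bias $1/(20N)$. For each term whose $\zeta$ is not an input of $j$, let a member of $S$ that holds $\zeta$ send $j$ one more message, of bias $\zeta/(20M)$. Divide each message by its absolute bias. The receiver multiplies $\eta$, the messages of the first kind from $S\setminus j$, and $\zeta$ or the message carrying it. This product has the required mean.

All the terms together contribute at most $1/4$ to $|\mu_j|$, and use total bias at most $1/10$ per sender. Each sender can thus afford one further *strong* message of absolute bias $1/10$.

The second lemma is the form of the bound of [17] that we need.

**Lemma 7.** *Let $\nu$ be a real function on $m$ distinct finite sets. There is a set $S$ with $|S|\le\log m$ and*
$$\Big|\sum_{U\supseteq S}\nu(U)\Big|\ge(3m)^{-1-\log m}\,\|\nu\|_1 .$$

*Proof.* Form the coordinatewise majority of the current sets. If it is one of them and carries at least $2/3$ of the current $\ell_1$-norm, stop. The sum of $\nu$ over the current sets is then at least a third of this norm in absolute value.

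Otherwise, some set other than the majority carries at least $1/(3m)$ of the norm. Choose a coordinate where it differs from the majority, and keep only the sets that agree with it there. This at least halves the number of sets.

After $c\le\log m$ restrictions, we obtain a subcube on which the sum has absolute value at least $(3m)^{-c}\|\nu\|_1/3$. Its indicator is a signed sum of at most $2^c\le m$ functions $\mathbf 1[S\subseteq U]$ with $|S|\le c$. One of them gives the bound. ∎

### Proof of Theorem 5

For each part, we define a set of *candidate edges*, a random null model, and a random alternative for each candidate. Each candidate $\tau$ has its own family of *features*, which are sets of at most $\ell$ variables. There are at most $M$ features in total.

Give the features independent coefficients $\eta_S\sim\mathcal N(0,\alpha^2/N^2)$. With probability $1-o(1)$, all satisfy $|\eta_S|\le\alpha$, and then the models below exist. Extend the algorithm arbitrarily to the other draws, keeping its budget. Unused variables are isolated coins.

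In both parts, $P^U$ will be determined by the following numbers, one for each candidate $\tau$ whose clique variables are free:
$$G_\tau(U)=\sum_{\substack{S\subseteq U\\S\text{ a feature of }\tau}}\eta_S\;+\;g_\tau(U)\cdot\mathbf 1[\text{the model is the alternative for }\tau].\tag{4}$$
The function $g_\tau$ is deterministic. The *rank* of a free variable is one plus its number of free predecessors in its clique. Put $w=\lceil c_1\sqrt N\log N\rceil$ for a large constant $c_1$.

**Models for part 1.** Take a uniform source $X$ and a clique with $N=d$. The candidates are the edges $X\to Z_j$. The features of $X\to Z_j$ are the subsets of the clique with between $2$ and $\ell$ members, whose last member is $Z_j$.

In the null model, every $Z_j$ reads $X$. By Lemma 6, we can give a free $Z_j$ the conditional mean
$$z_1\cdots z_{j-1}\Big(\frac18+\frac x8+x\sum_S\eta_S\mathbf 1[S\subseteq U]\Big),$$
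where $S$ ranges over the features of $X\to Z_j$.

In the alternative for $X\to Z_j$, the variable $Z_j$ does not read $X$. Every predecessor sends it a strong message of bias $x/10$, and it replaces $x/8$ by $\frac18\operatorname{sign}(\text{sum of these messages})$, with $\operatorname{sign}(0)=0$. The small terms are unchanged, since every feature has a member that still reads $X$.

The expected sign is odd in $x$, so the conditional mean becomes $z_1\cdots z_{j-1}\big(\frac{1+x}8+xG_\tau(U)\big)$. If $Z_j$ has $a$ free predecessors, Hoeffding's inequality gives $|g_\tau(U)|\le e^{-a^2/(200N)}$.

When only $Z_j$ is free, its mean is $z_1\cdots z_{j-1}(1+x)/8$ if it reads $X$, and $z_1\cdots z_{j-1}/8$ otherwise. Hence every directed edge in every model has $\sigma^2\ge1/128>1/12^2$.

Say that $U$ *exposes* $X\to Z_j$ if $Z_j$ is free and has rank at most $w$. An experiment exposes at most $w$ of the $N$ candidates.

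**Models for part 2.** Let $N$ be the largest power of two not exceeding $d$, and take two cliques $Z$ and $Z'$. Identify their indices with vectors in $\mathbb F_2^{\log N}$. Call $(Z_i,Z'_j)$ *linked* if $\langle i,j\rangle=1$. A rectangle of pairs with no linked pair has area at most $N$, since its sides span orthogonal subspaces.

The candidates are the edges $Z_i\leftrightarrow Z'_j$ for unlinked pairs. There are at least $N^2/2$ of them. A feature of this candidate is a set of at most $\ell$ variables that contains a linked pair and has $Z_i$ and $Z'_j$ as its last members in the two cliques.

For each feature $S$, put an independent uniform sign $\zeta_S$ in a latent shared by a linked pair in $S$. In the null model, given these signs, free variables $Z_i$ and $Z'_j$ have means
$$m_i=\sum_S\eta_S\zeta_S\mathbf 1[S\cap Z\subseteq U],\qquad m'_j=\sum_S\alpha\zeta_S\mathbf 1[S\cap Z'\subseteq U].$$
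Each sum is over the features whose last member in that clique is the variable concerned. No candidate pair shares a latent.

In the alternative for $Z_i\leftrightarrow Z'_j$, these two variables share a new uniform sign $\zeta$. Each receives strong messages of bias $1/10$ from its predecessors. Each adds $\frac\zeta4\mathbf 1[\text{sum of these messages}\le0]$ to its function $\mu$. Let $\gamma,\gamma'$ be the expectations of the two indicators. Each is at least $1/2$ with no free predecessor, and at most $e^{-a^2/(200N)}$ with $a$ free predecessors.

Given all the signs, the variables are independent, with means linear in the signs. Each sign occurs in at most one mean in each clique. In the expanded product, a term therefore survives averaging only if its signs pair up across the cliques. So $P^U$ is determined by the numbers $\mathbb E[m_im'_j]$ for free pairs. These vanish for linked pairs. For candidates they equal $\alpha G_\tau(U)$, with $g_\tau=\gamma\gamma'/(16\alpha)$.

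In the alternative, when only $Z_i$ and $Z'_j$ are free, their covariance is at least $1/64$ in every context. Each is uniform when it is free alone. Hence $\sigma(Z_i\leftrightarrow Z'_j)\ge1/128$.

Say that $U$ *exposes* a candidate if both of its variables are free and the product of their ranks is at most $w^2$. An experiment exposes at most $\sum_{a\le N}w^2/a=\mathcal O(w^2\log N)$ candidates.

**Indistinguishability.** Suppose that the algorithm uses $m$ experiments, where $m$ is at most a small enough constant times $\sqrt N/\log N$ in part 1, or $N/\log^3N$ in part 2. Then $m\le N$, and every run exposes at most a tenth of the candidates. Choose a candidate $\tau$ that is exposed with probability at most $1/10$ under the null. Stop the algorithm just before it exposes $\tau$, and reveal to it all the numbers (4) until then.

Condition on its coins and on the coefficients of all other candidates. These have the same law under the null and under the alternative for $\tau$. The only remaining information consists of values of $G_\tau$.

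The value $G_\tau(U)$ depends only on the *trace* of $U$: the free clique variables that belong to $\tau$ or precede one of its variables. Let $U_1,\dots,U_{m'}$ be the distinct traces at which $G_\tau$ is revealed. Since $\tau$ is not exposed,
$$|g_\tau(U_t)|\le\alpha^{-1}e^{-w^2/(200N)}.\tag{5}$$
Moreover, each $U_t$ contains a feature of $\tau$ of size at most four. In part 1, take $Z_j$ and a free predecessor. In part 2, the trace is a rectangle of area more than $w^2\ge N$, so take a linked pair in it together with $Z_i,Z'_j$.

Let $\Sigma$ be the covariance matrix of $G_\tau$ at these traces, regarded as fixed sets. For $\nu\in\mathbb R^{m'}$,
$$\nu^\top\Sigma\nu=\frac{\alpha^2}{N^2}\sum_{S\text{ a feature of }\tau}\Big(\sum_{t:\,S\subseteq U_t}\nu_t\Big)^2 .$$
For $\nu\ne0$, choose $t$ maximizing $|\nu_t|$, and a feature $S_0\subseteq U_t$ of size at most four. Apply Lemma 7 to the traces that contain $S_0$, obtaining a set $S$. The union $S_0\cup S$ has size at most $\ell$ and lies in a trace, so it is a feature of $\tau$. Its term alone gives
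$$\nu^\top\Sigma\nu\ge e^{-\mathcal O(\log^2N)}\|\nu\|_2^2.\tag{6}$$

Given the earlier answers, each new value of $G_\tau$ is Gaussian, with the same variance under both hypotheses. Along any run, the conditional Kullback–Leibler divergences sum to $\frac12g^\top\Sigma^{-1}g$, where $g=(g_\tau(U_t))_t$. This follows from the Cholesky factorization of $\Sigma$. By the chain rule, (5) and (6), the divergence between the stopped transcripts is at most
$$\exp\Big(\mathcal O(\log^2N)-\frac{w^2}{100N}\Big)=o(1)$$
for large $c_1$. By Pinsker's inequality, their total variation distance is $o(1)$.

In each part, $\tau$ is absent under one hypothesis and has strength at least $\varepsilon$ under the other. Consider the event that the algorithm finishes without being stopped and gives the answer about $\tau$ that is correct for the null. Its probability is at least $2/3-1/10-o(1)$ under the null, and at most $1/3+o(1)$ under the alternative. This is a contradiction. ∎
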